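# Dice-based Policy for Chance-Constrained Markov Decision Processes: $\widetilde\Theta(1/\varepsilon)$ Actions for Relative Risk Error $\varepsilon$

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Chance-Constrained Markov Decision Process (CCMDP), the next $T$ steps must be safe with probability at least $1-\alpha$ from every safe state. Shen et al. proposed policies for this problem that flip a coin between two actions. We replace the coin by a die and ask how many faces are needed to keep the reward while raising the risk to at most $(1+\varepsilon)\alpha$. Every feasible stationary policy can be replaced in this way by a stationary policy with $O(\varepsilon^{-1}\log T\log(T/\varepsilon))$ actions per state. If the policy may use memory, $O(1/\varepsilon)$ actions suffice for every $T$. Both results hold on arbitrary Borel state and action spaces and preserve the value at every state exactly. Conversely, $\Omega(1/\varepsilon)$ actions are necessary, even with memory, when $\alpha\le 1/2$ and $T\ge1/\varepsilon$. The number of faces is thus determined up to a constant with memory, and up to logarithmic factors without it.

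## 1 Introduction

Controllers for vehicles, robots and medical devices must keep the probability of an accident small throughout their operation. Safe reinforcement learning can express this by a joint chance constraint that is renewed at every step: from any safe state, the next $T$ states must all be safe with high probability. Shen et al. [1] study this constraint and propose *flipping-based policies*, which toss a state-dependent coin between two actions. Such policies are attractive because a few candidates and weights replace an arbitrary distribution over actions.

We ask what each additional candidate buys. If the coin becomes a $k$-sided die and no reward may be lost, how much must the risk grow? The difficulty is that the distribution used at one state enters the constraints of many upstream states, each of which sees a different part of its future. Errors made at successive states also accumulate.

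**Related work.** With $m$ constraints imposed from one initial distribution, $m$ randomizations suffice under standard assumptions. See [2] for countable discounted models, [3] for stochastic optimal control, and [4] for a recent treatment of nonstationary Borel models. A CCMDP has one constraint per safe state, so these bounds grow with the state space. Bordais et al. [5] study the decidability and complexity of window constraints imposed at every step. Lee et al. [6] show that statewise probability constraints can destroy the Bellman fixed-point property. Neither work bounds the number of actions needed for a given risk. Theorem 2 of [1] asserts that two actions are exactly optimal, but this fails in general (Remark 1).

Two standard tools apply directly. Carathéodory's theorem preserves the risks at all $T$ horizons, using order $T$ actions. Sampling [7, 8] approximates a single decision with $O(\varepsilon^{-2}\log T)$ actions, but its error is additive, and summing it over a window multiplies it by $T$. Our constructions avoid polynomial dependence on $T$. They borrow the ideas of locally chosen smoothing scales from adaptive estimation [9], and of merging by age from streaming summaries [10, 11].

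**Contributions.** We prove the following bounds on the number of actions needed for unchanged reward and risk $(1+\varepsilon)\alpha$. The upper bounds do not depend on $\alpha$, the discount factor, or the state and action spaces.

| Information used by the policy | Number of actions | Result |
|---|---|---|
| Current state | $O(\varepsilon^{-1}\log T\log(T/\varepsilon))$ | Theorem 1 |
| Current state and a periodic clock | $O(\varepsilon^{-1}\log T)$ | Remark 2 |
| History | $O(\varepsilon^{-1})$ | Theorem 2 |
| Any, with $\alpha\le1/2$ | $\Omega(\min\{\varepsilon^{-1},T\})$ | Theorem 3 |

## 2 Preliminaries: Markov Decision Process

Consider a Markov decision process with standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, a Borel transition kernel $P$, a bounded Borel reward $r$, and a discount factor $\gamma\in(0,1)$. A policy is a sequence of Borel kernels from histories $h_n=(s_0,a_0,\dots,s_n)$ to actions. It is *stationary* if it applies the same kernel to $s_n$ at every step. Write
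$$V^\sigma(s)=\mathbb E^\sigma_s\sum_{n\ge0}\gamma^n r(s_n,a_n).$$
For stationary $\pi$, let $Q^\pi(s,a)=r(s,a)+\gamma\int V^\pi(s')P(ds'|s,a)$.

Throughout, $T\ge2$, $\alpha\in(0,1)$, $\varepsilon\in(0,1]$, and $[T]=\{1,\dots,T\}$.

## 3 Dice-based Policy with Chance Constraints

Let $\mathbb S\subseteq\mathcal S$ be a Borel safe set. The *risk* of a policy is
$$\rho(\sigma)=\sup_{j,\ h_j:\ s_j\in\mathbb S}\ \Pr\nolimits^\sigma\{s_{j+i}\notin\mathbb S\text{ for some }i\in[T]\mid h_j\}.$$
Let $\Pi_\alpha$ be the set of stationary policies with risk at most $\alpha$. This is the statewise constraint of [1] (see Remark 3 there), and the problem is
$$\sup_{\pi\in\Pi_\alpha}V^\pi(s).\tag{CCRL}$$

**Definition 1.** A policy is *$k$-sided* if, after every history, its action distribution is supported on at most $k$ points.

The flipping-based policies are the stationary $2$-sided policies. Our first theorem stays within the stationary class.

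**Theorem 1.** *Let $\pi\in\Pi_\alpha$. There is a stationary $k$-sided policy $\sigma$ with*
$$k\le \frac{432}{\varepsilon}\,\lceil\log_2T\rceil\,\lceil\log_2(6T/\varepsilon)\rceil+3$$
*such that $V^\sigma=V^\pi$ on $\mathcal S$ and $\rho(\sigma)\le(1+\varepsilon)\alpha$.*

The idea is to bound the risk at each horizon by an average of the risks at somewhat longer horizons. The width of the average is chosen separately for each state and horizon, with a small charge for narrow widths. A counting argument shows that the chosen averages lie close to a space of small dimension. Preserving that space controls all horizons, and the charge is paid only once per window. Appendix C gives the proof.

Applying Theorem 1 at level $\alpha/(1+\varepsilon)$ gives a version with exact feasibility. The supremum of $V^\sigma(s)$ over $k$-sided policies in $\Pi_\alpha$ is at least the value of (CCRL) at level $\alpha/(1+\varepsilon)$.

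Memory removes the dependence on $T$.

**Theorem 2.** *Let $\pi$ be any policy with $\rho(\pi)\le\alpha$. There is a history-dependent $k$-sided policy $\sigma$ with $k\le110/\varepsilon+5$ such that $V^\sigma=V^\pi$ on $\mathcal S$ and $\rho(\sigma)\le(1+\varepsilon)\alpha$.*

Here each window receives a deadline at or after its end, and the policy preserves the probability of failing by each deadline. Windows share deadlines more coarsely as they age. Age is measured in accumulated risk, so a window is unlikely to become old before it ends. Appendix D gives the proof.

**Theorem 3.** *For every $k\ge1$ and $T\ge4k$ there is a finite CCMDP with $\Pi_\alpha\neq\emptyset$ in which every $k$-sided policy, with or without memory, satisfies*
$$\rho(\sigma)\ge\Big(1+\frac{1-\alpha}{8k}\Big)\alpha .$$

The model is described in Section 5 and analyzed in Appendix E. For $\alpha\le1/2$ and $T\ge1/\varepsilon$, Theorems 2 and 3 place the worst-case number of actions needed with memory between $1/(16\varepsilon)$ and $110/\varepsilon+5$.

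**Remark 1.** The model of Theorem 3 satisfies Assumptions 1 and 2 of [1]. Take the constraint function to be $-1$ on $\mathbb S$ and $+1$ elsewhere. Generate the transitions from noise that is uniform on finitely many separated intervals, with the next state constant on each interval.

With $r\equiv0$, every feasible policy is optimal, yet for $k=2$ no flipping-based policy is feasible. Hence Theorem 2 of [1] does not hold as stated. The gap is in Appendix B of [1], where the policy is changed at one state without rechecking the constraints at its predecessors. We use no result of [1].

## 4 Implementation of Dice-based Policy

### 4.1 Matching a Reference Policy

Fix $\pi\in\Pi_\alpha$, and let $\tau=\inf\{n\ge0:s_n\notin\mathbb S\}$. Define
$$u_t(s)=\Pr\nolimits^\pi_s\{\tau\le t\}\quad(t\ge0),\qquad q_t(s,a)=\int u_{t-1}(s')P(ds'|s,a)\quad(t\ge1).$$
Both are nondecreasing in $t$, and $u_t=1$ outside $\mathbb S$. For $s\in\mathbb S$, the Markov property gives
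$$u_0(s)=0,\qquad u_t(s)=\int q_t(s,a)\,\pi(da|s),\qquad u_{t+T}(s)-u_t(s)\le\alpha.\tag{1}$$

An action distribution *matches* a function $f$ at $s$ if it gives $f(s,\cdot)$ the same mean as $\pi(\cdot|s)$ does. We use two standard facts, proved in Appendix B.

**Proposition 1.**

(a) *For any $d$ bounded Borel functions on $\mathcal S\times\mathcal A$, some stationary $(d+1)$-sided policy matches all of them at every state.*

(b) *A policy that matches $Q^\pi$ after every history has value $V^\pi$.*

At unsafe states, both algorithms below match only $Q^\pi$, which takes two actions.

### 4.2 Conservative Approximation at Several Scales

Set
$$L=\lceil\log_2T\rceil,\qquad p=\lceil\log_2(6T/\varepsilon)\rceil,\qquad \delta=\frac{\varepsilon\alpha}{2L}.$$
Let $Z$ be the average of $p$ independent uniform variables on $[0,1)$. For integers $0\le t\le T$ and $0\le\ell\le L$, define
$$U_{t,\ell}(s)=\mathbb E_Z\,u_{t+\lfloor2^\ell Z\rfloor}(s),\qquad W_t(s)=\min_{0\le\ell\le L}\big\{U_{t,\ell}(s)+\delta(L-\ell)\big\}.\tag{2}$$
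Since $U_{t,\ell}\ge u_t$ and $U_{t,0}=u_t$,
$$u_t\le W_t\le u_t+\varepsilon\alpha/2.\tag{3}$$

For real $y$, let $\bar q(y;s,a)=q_i(s,a)$, where $i$ is $\lfloor y\rfloor$ clipped to $[1,3T]$. Put
$$F_\ell(x;s,a)=\mathbb E_Z\,\bar q(x+2^\ell Z;s,a),\qquad x\in\mathbb R .$$
This function is $p-1$ times continuously differentiable in $x$ (Appendix C). For fixed $x$ and $\ell$, each derivative is a fixed linear combination of $q_1,\dots,q_{3T}$.

**Algorithm 1** (stationary policy at a state $s\in\mathbb S$)

1. For each $t\in[T]$, let $\ell_t$ be the least minimizer in (2).
2. For each $\ell$, scan $\{t:\ell_t=\ell\}$ in increasing order. Call $(t,\ell)$ an *anchor* if $t$ is the first element, or if it exceeds the previous anchor of this scale by at least $2^\ell/12$.
3. Using Proposition 1(a), match $Q^\pi$, $q_{3T}$, and $\partial_x^iF_\ell(x;\cdot,\cdot)$ for every anchor $(x,\ell)$ and every $0\le i<p$.

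The anchor set is a Borel function of $s$ with finitely many values, so the resulting policy is Borel. In a finite model, step 3 asks for a basic feasible solution of a linear system that $\pi(\cdot|s)$ already satisfies.

**Proposition 2.** *At every safe state, Algorithm 1 creates at most $432L/\varepsilon$ anchors.*

**Remark 2.** If the policy may also read the time modulo $2^L$, smoothing is unnecessary. Then $864L/\varepsilon+2$ actions give the same value and risk guarantees.

Both statements are proved in Appendix C.

### 4.3 Policy with Memory

Let $m=2^K$ be the least power of two with $m\ge5/\varepsilon$, and put $\lambda=\alpha/m$. Count time from the start of the current stay in $\mathbb S$, and restart the algorithm at every re-entry. During a stay, write
$$M_n(c)=u_{c-n}(s_n)\ \text{ for } c\ge n,\qquad M_n(c)=0\ \text{ for } c<n.$$
The window that starts at time $j$ carries an integer deadline $c_j$.

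**Algorithm 2** (policy with memory at time $n$ of a stay in $\mathbb S$)

1. Put $\xi_n=u_T(s_n)-u_{T-1}(s_n)$ and $\Xi_n=\xi_0+\dots+\xi_n$. Define the *group* $I_n=\lfloor\Xi_n/\lambda\rfloor$ and the *generation* $G_n=\lfloor\Xi_n/(9\alpha)\rfloor$.
2. Set $c_j\leftarrow n+T$ for every $j\le n$ with $I_j=I_n$.
3. If $n\ge1$ and $G_n>G_{n-1}$, give each $j<n$ the label
$$\Big(\kappa_j,\ \big\lfloor M_n(c_j)/(2^{\kappa_j}\lambda)\big\rfloor\Big),\qquad \kappa_j=\min\{G_n-G_j,\,K\}.$$
 Replace each of these deadlines by the largest deadline with the same label.
4. Let $C_n$ consist of $c_0,\dots,c_n$ and the three multiples of $T$ in $(n,n+3T]$. Using Proposition 1(a), match $Q^\pi$ and every $q_{c-n}$ with $c\in C_n$ and $c>n$.

## 5 Example

We describe the model behind Theorem 3. Let $J=2k$, $\mathcal A=[J]$, $T\ge2J$, and $r\equiv0$. There is one unsafe state, which is absorbing; entering it is called *failing*. The only meaningful decision is made at a state $y_0$. At every other safe state, action $1$ behaves as described below and all other actions fail immediately.

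**After the decision.** Action $a$ at $y_0$ starts its own path of $2J$ steps, ending in an absorbing safe state. Step $a$ of this path fails with probability $\alpha/2$. Step $2J+1-a$ fails with conditional probability $\alpha/(2-\alpha)$. All other steps are safe.

Each of the two failure times thus has probability $\alpha/2$. Under the uniform distribution on actions, the probability of failing within $t$ steps from $y_0$ is
$$\bar u_t=\alpha\min\{t/(2J),1\}.$$

**Before the decision.** For $0\le i<T$, put $\beta_i=(1-\alpha)/(1-\bar u_{T-i})$. Then $1=\beta_0\ge\beta_1\ge\dots\ge1-\alpha$. For $1\le i<T$, state $y_i$ moves to $y_{i-1}$ with probability $\beta_i/\beta_{i-1}$ and fails otherwise.

The uniform distribution makes the constraints at all the states $y_i$ tight at once. Shifting weight toward actions with a later first failure time makes the second failure time earlier, so every departure from uniformity violates some constraint.

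## 6 Conclusions

We quantified what additional action candidates buy in a CCMDP. For $\alpha\le1/2$ and $T\ge1/\varepsilon$, keeping the reward at relative risk error $\varepsilon$ takes $\Theta(1/\varepsilon)$ actions in the worst case when memory is allowed. Stationary policies need at most two further logarithmic factors. Both constructions use only the values and failure probabilities of a reference policy at the states visited.

# Appendix

## A Limitations

We do not determine the optimal dependence on $T$ for stationary policies. The constants are not optimized, and the bound of Theorem 1 is below $T$ only for long windows. The algorithms compress a given feasible policy whose values are known exactly. They do not find or learn that policy.

## B Proof of Proposition 1

We use the Blackwell–Ryll-Nardzewski selection theorem [12, Corollary 18.7]. Let $X,Y$ be standard Borel spaces, $\mu_x$ a Borel probability kernel from $X$ to $Y$, and $E\subseteq X\times Y$ a Borel set with $\mu_x(E_x)>0$ for all $x$. Then $E$ contains the graph of a Borel map $X\to Y$.

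*Proof.* (a) Collect the functions into $f:\mathcal S\times\mathcal A\to\mathbb R^d$, and subtract their means under $\pi(\cdot|s)$. Fix $s$. Let $B$ be the support of the law of $f(s,a)$ for $a\sim\pi(\cdot|s)$.

Relative to the linear span of $B$, the origin is interior to $\operatorname{conv}B$. Otherwise a nonzero linear functional on that span would be nonnegative on $B$ with mean zero, and so would vanish on $B$, which is impossible.

Consequently the origin is interior, in the same sense, to the hull of finitely many points of $B$. This persists under small perturbations of those points within the span. Independent samples almost surely lie in $B$ and are dense in it. Hence the Borel set
$$E=\big\{(s,(a_i)_{i\ge1}):0\in\operatorname{conv}\{f(s,a_1),\dots,f(s,a_n)\}\text{ for some }n\big\}$$
has sections of full measure under $\pi(\cdot|s)^{\otimes\mathbb N}$.

Select a Borel map $s\mapsto(a_i(s))_i$ from $E$. In a fixed enumeration of finite index sets, take the first whose points $f(s,a_i(s))$ are affinely independent and have $0$ in their hull. By Carathéodory's theorem it exists and has at most $d+1$ elements. The barycentric coordinates of $0$ are Borel in $s$ and give the required weights.

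(b) Matching gives $\mathbb E^\sigma[r(s_n,a_n)+\gamma V^\pi(s_{n+1})\mid h_n]=V^\pi(s_n)$. Therefore
$$V^\pi(s)=\mathbb E^\sigma_s\Big[\sum_{i<n}\gamma^ir(s_i,a_i)+\gamma^nV^\pi(s_n)\Big].$$
Let $n\to\infty$. ∎

## C Proof of Theorem 1

We first count the anchors, then bound the error between anchors, and finally propagate the bound over a window.

*Proof of Proposition 2.* Fix $s\in\mathbb S$ and omit it from the notation. We have $u_t\le U_{t,\ell}\le u_{t+2^\ell}$. Comparing the minimizer $\ell_t$ with $\ell_t+j$ in (2) therefore gives
$$u_{t+2^{\ell_t+j}}-u_t\ge j\delta\qquad(0\le j\le L-\ell_t).\tag{4}$$
This is the only property of the scales that we use. Define
$$H_t=\sum_{y=t}^T4^{-(u_y-u_t)/\delta},\qquad t\in[T].$$
Then $H_T=1$, $H_1\le T$, and for $t<T$,
$$H_t-1=4^{-(u_{t+1}-u_t)/\delta}H_{t+1}.\tag{5}$$
It follows that
$$\frac1{H_t}\le\ln\frac{H_t}{H_t-1}=\ln H_t-\ln H_{t+1}+\frac{\ln4}{\delta}(u_{t+1}-u_t).$$
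Summing over $t<T$ and using $u_T\le\alpha$, we obtain
$$\sum_{t=1}^T\frac1{H_t}\le1+\ln T+\frac{\alpha\ln 4}{\delta}.\tag{6}$$

Next, fix $t$ and put $h=2^{\ell_t}$. The terms of $H_t$ with $y<t+h$ contribute at most $h$. Suppose the block $t+2^jh\le y<t+2^{j+1}h$ meets $[T]$, where $j\ge0$. Then $2^jh\le2^L$, so (4) bounds each of its terms by $4^{-j}$. Hence
$$H_t\le h+\sum_{j\ge0}2^jh\,4^{-j}=3h.\tag{7}$$

Now fix a scale $\ell$, and put $h=2^\ell$ and $b=\lceil h/12\rceil$. Its anchors $x_1<\dots<x_{N_\ell}$ are at least $b$ apart. For $i\ge2$, the integer blocks $(x_i-b,x_i]$ are disjoint subsets of $[T]$. By (5), $H_t\le H_{t+1}+1$. Together with (7), this gives $H_x\le3h+b-1\le4h$ on these blocks. Thus
$$N_\ell\le1+12\cdot2^{-\ell}\,\#\{x\in[T]:H_x\le4\cdot2^\ell\}.$$

For each $x$, the sum of $2^{-\ell}$ over scales with $2^\ell\ge H_x/4$ is at most $8/H_x$. By (6),
$$\sum_{\ell=0}^LN_\ell\le L+1+96\Big(1+\ln T+\frac{2L\ln4}{\varepsilon}\Big)\le\frac{432L}{\varepsilon}.\qquad∎$$

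The next statement is a standard estimate for B-spline smoothing.

**Proposition 3.** *Let $d:\mathbb R\to[-B,B]$ be measurable, let $h>0$, and put $D(x)=\mathbb E_Z\,d(x+hZ)$. Then $D\in C^{p-1}$. If $D$ and its first $p-1$ derivatives vanish at $x$, then $|D(t)|\le2^{-p}B$ whenever $|t-x|\le h/12$.*

*Proof.* Define the commuting operators
$$Af(x)=\frac ph\int_0^{h/p}f(x+y)\,dy,\qquad \Delta f(x)=\frac ph\big(f(x+h/p)-f(x)\big).$$
For bounded $f$, the function $Af$ is Lipschitz with derivative $\Delta f$ almost everywhere, and everywhere if $f$ is continuous. Since $D=A^pd$, we get $D^{(i)}=A^{p-i}\Delta^id$ for $i<p$. Moreover, $D^{(p-1)}$ has Lipschitz constant at most $\|\Delta^pd\|_\infty\le(2p/h)^pB$. Taylor's formula and $p!\ge(p/e)^p$ give
$$|D(t)|\le\frac{(2p/h)^p(h/12)^p}{p!}B\le(e/6)^pB\le2^{-p}B.\qquad∎$$

*Proof of Theorem 1.* Let $\sigma$ be the policy of Algorithm 1. By Proposition 2, it matches at most $432Lp/\varepsilon+2$ functions at each state. Proposition 1 gives the bound on $k$ and $V^\sigma=V^\pi$. It remains to bound the risk.

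Fix $s\in\mathbb S$. Since $2^L<2T$, no clipping occurs in $F_\ell(t;s,a)$ for $t\in[T]$. Hence
$$F_\ell(t;s,a)=\int U_{t-1,\ell}(s')P(ds'|s,a),\qquad\int F_\ell(t;s,a)\,\pi(da|s)=U_{t,\ell}(s).\tag{8}$$
Put
$$d(y)=\int\bar q(y;s,a)\,\sigma(da|s)-\int\bar q(y;s,a)\,\pi(da|s).$$
Because $0\le\bar q\le q_{3T}$ and $q_{3T}$ is matched, both integrals lie in $[0,u_{3T}(s)]$. By (1), $|d|\le3\alpha$.

Each $t\in[T]$ is within $2^{\ell_t}/12$ of an anchor $(x,\ell_t)$. By step 3, the function $\mathbb E_Z\,d(\cdot+2^{\ell_t}Z)$ and its first $p-1$ derivatives vanish at $x$. Proposition 3 and (8) give
$$\int F_{\ell_t}(t;s,a)\,\sigma(da|s)\le U_{t,\ell_t}(s)+\eta,\qquad\eta:=3\alpha2^{-p}\le\frac{\varepsilon\alpha}{2T}.\tag{9}$$

Let $u^\sigma_t(s)=\Pr^\sigma_s\{\tau\le t\}$. We prove by induction on $t\le T$ that
$$u_t^\sigma\le W_t+t\eta\quad\text{on }\mathcal S.$$
By (3), this holds for $t=0$, and for all $t$ at unsafe states. For $s\in\mathbb S$ and $t\ge1$, take $\ell=\ell_t(s)$. At every successor state, this same $\ell$ is a candidate in the minimum defining $W_{t-1}$. The induction hypothesis, (8) and (9) therefore yield
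$$\begin{aligned}u_t^\sigma(s)&\le\iint\big[U_{t-1,\ell}(s')+\delta(L-\ell)\big]P(ds'|s,a)\,\sigma(da|s)+(t-1)\eta\\&\le U_{t,\ell}(s)+\delta(L-\ell)+t\eta=W_t(s)+t\eta.\end{aligned}$$
Finally, (3) gives $u_T^\sigma\le u_T+\varepsilon\alpha\le(1+\varepsilon)\alpha$ on $\mathbb S$. ∎

*Proof of Remark 2.* Let $c(y,\ell)$ be the least multiple of $2^\ell$ that is at least $y$. At time $n$, replace $U_{t,\ell}$ in (2) by $U^n_{t,\ell}=u_{c(n+t,\ell)-n}$. This depends on $n$ only modulo $2^L$. Inequalities (3) and (4) still hold, so Proposition 2 applies.

At a safe state, match $Q^\pi$ and $q_{c(n+t,\ell_t)-n}$ for all $t\in[T]$. The horizons served by one anchor produce at most two values of $c(n+t,\ell_t)$. Thus $864L/\varepsilon+2$ actions suffice. Since
$$\int U^{n+1}_{t-1,\ell}(s')P(ds'|s,a)=q_{c(n+t,\ell)-n}(s,a),$$
the preceding induction applies simultaneously for all $n$, with $\eta=0$. ∎

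## D Proof of Theorem 2

*Proof.* Histories form a standard Borel space. By taking them as states, we may assume that $\pi$ is stationary. Let $\sigma$ be the policy of Algorithm 2. Proposition 1(b) gives $V^\sigma=V^\pi$.

Write $c_j(n)$ for the deadline of window $j$ after the updates at time $n$. It is nondecreasing in $n$, and
$$j+T=c_j(j)\le c_j(n)\le n+T.$$

**(a) Number of actions.** A generation contains at most $9m$ groups. Within the current generation, all windows of one group share a deadline.

Windows of earlier generations have not moved since the last execution of step 3. At that execution, all values $M_n(c_j)$ were in $[0,\alpha]=[0,m\lambda]$. The number of labels was therefore at most
$$\sum_{\kappa=1}^K(m2^{-\kappa}+1)\le\sum_{\kappa=1}^K2m2^{-\kappa}\le2m.$$
So $|C_n|\le11m+3$, and Proposition 1(a) gives $k\le11m+5\le110/\varepsilon+5$.

**(b) Matched deadlines are preserved in expectation.** Fix a history $h_j$ ending in $\mathbb S$, and work under the law of its continuation by $\sigma$. Count time from the start of the current stay, and let $\tau>j$ be the first unsafe time.

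For $n\ge\tau$, freeze the deadlines of this stay and set $M_n(c)=\mathbf 1\{\tau\le c\}$ and $\xi_n=0$. At all times,
$$\xi_n=M_n(n+T)-M_n(n+T-1)\in[0,\alpha].$$
If $n<\tau$ and $c>n$, then $M_{n+1}(c)=u_{c-n-1}(s_{n+1})$, whether or not $s_{n+1}$ is safe. Step 4 and (1) thus give
$$\mathbb E[M_{n+1}(c)\mid h_n]=M_n(c)\qquad\text{for }c\in C_n.\tag{10}$$
The same identity is automatic if $c\le n$ or $n\ge\tau$.

**(c) Windows rarely become old.** For $j\le n<\tau$, let $b$ be the multiple of $T$ in $[n+2T,n+3T)$. Put
$$Y_i=M_i(b)-M_i(i+T)\ge0,\qquad n\le i\le n+T.$$
For $n\le i<\min\{n+T,\tau\}$, both $b$ and $i+T$ belong to $C_i$. Hence (10) gives $\mathbb E[Y_{i+1}+\xi_{i+1}\mid h_i]=Y_i$ for $n\le i<n+T$. By (1),
$$\mathbb E\Big[\sum_{i=n+1}^{n+T}\xi_i\ \Big|\ h_n\Big]\le Y_n\le u_{3T}(s_n)-u_T(s_n)\le2\alpha.\tag{11}$$
For $n\ge\tau$ the sum is zero.

We iterate this bound, as in Khas'minskii's lemma. For an integer $g\ge0$, let $E_g$ be the event $\Xi_{j+T}-\Xi_j\ge9\alpha g$. At the first time $n\ge j$ with $\Xi_n-\Xi_j\ge9\alpha g$, this difference is at most $9\alpha g+\alpha$. The event $E_{g+1}$ requires a further increase of at least $8\alpha$ within $T$ steps. By (11) and Markov's inequality, this has conditional probability at most $1/4$. Therefore
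$$\Pr(E_g)\le4^{-g}.\tag{12}$$

**(d) Risk of window $j$.** Define the total cost of moving its deadline by
$$\Gamma=\sum_{n=j+1}^{j+T-1}\big[M_n(c_j(n))-M_n(c_j(n-1))\big].$$
Since $\mathbf 1\{\tau\le j+T\}\le M_{j+T}(c_j(j+T-1))$, telescoping with (10) gives
$$\Pr\{\tau\le j+T\}\le M_j(j+T)+\mathbb E\Gamma\le\alpha+\mathbb E\Gamma.$$

A move in step 2 takes the deadline from $n+T-1$ to $n+T$ and costs $\xi_n$. It occurs only while $I_n=I_j$, so these moves cost less than $\lambda$ in total.

A move in step 3 at age $g=G_n-G_j\ge1$ stays within one label, so it costs at most $2^g\lambda$. There is at most one such move for each $g$. It requires $\Xi_n-\Xi_j>9\alpha(g-1)$, and hence the event $E_{g-1}$. By (12),
$$\mathbb E\Gamma\le\lambda+\sum_{g\ge1}2^g\lambda\,4^{-(g-1)}=5\lambda\le\varepsilon\alpha.$$
Since $h_j$ was arbitrary, $\rho(\sigma)\le(1+\varepsilon)\alpha$. ∎

## E Proof of Theorem 3

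*Proof.* Use the model of Section 5. Let $\pi$ be uniform at $y_0$ and play action $1$ elsewhere. From $y_i$, it survives $T$ steps with probability $\beta_i(1-\bar u_{T-i})=1-\alpha$. From any safe state after the decision, its total failure probability is at most $\alpha$. Thus $\pi\in\Pi_\alpha$.

Let $\sigma$ be any $k$-sided policy, started at $y_{T-1}$. If it reaches $y_0$ with probability zero, its first window fails almost surely and the bound holds. Otherwise it reaches $y_0$ along a unique history. Let $\mu$ be its action distribution there, and put
$$D(t)=\mu(\{1,\dots,t\})-t/J,\qquad0\le t\le J.$$
Some action $a$ has $\mu(\{a\})\ge1/k$, so $D(a)-D(a-1)\ge1/(2k)$. Since $D(0)=D(J)=0$, we have $|D(t)|\ge1/(4k)$ for some $0<t<J$.

Let $v_t$ be the probability of failing within $t$ steps from $y_0$, using $\mu$ first and action $1$ afterwards. For $0\le t\le J$, the two failure times of each action give
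$$v_t=\bar u_t+\frac\alpha2D(t),\qquad v_{2J-t}=\bar u_{2J-t}-\frac\alpha2D(t).$$
Whichever sign $D$ takes, some $1\le t^*<2J$ therefore satisfies $v_{t^*}\ge\bar u_{t^*}+\alpha/(8k)$.

Consider the window that starts at $y_i$, where $i=T-t^*$. Away from $y_0$, actions other than $1$ can only reduce the survival probability. This window is therefore survived with probability at most
$$\beta_i(1-v_{t^*})\le1-\alpha-\beta_i\frac{\alpha}{8k}\le1-\alpha-\frac{\alpha(1-\alpha)}{8k}.\qquad∎$$
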